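\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\muh}{\hat{\mu}}
\newcommand{\thh}{\hat{\theta}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\GSE}{\texttt{GSE}}

\title{\bf Generalized Successive Elimination in One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Successive Elimination (\GSE) is an algorithm of Azizi, Kveton, and Ghavamzadeh for fixed-budget best-arm identification in structured bandits. Its analysis passes through a pairwise tail bound, a per-stage elimination bound, and a union bound. We replace all three by a single pathwise inequality. In linear models, its expectation gives the general error bound of \GSE{} with twice the stated exponent. For G-optimal designs it gives the constant $8$ where the original theorem has $4$. We show that $4$ is incorrect and that $8$ is optimal in every dimension. In generalized linear models, we show that the stated bound also fails, and prove a corrected one.
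\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{fixed-budget best-arm identification} (BAI), a learner makes $B$ noisy measurements of $K$ arms and then names the arm that it believes has the highest mean. \citet{azizi} proposed \GSE{} for the case where the means depend on $d$-dimensional features. Their main theorem (their Theorem~1) concerns linear models. In the notation of Sections~\ref{sec:setting}--\ref{sec:lin}, it bounds the error probability by
\begin{equation}\label{eq:old-general}
\delta\le 2\eta\log(K)\exp\bigg(\frac{-\dmin^2}{4\sigma^2\max_{i,t}\|x_i-x_1\|^2_{V_t^{-1}}}\bigg)
\end{equation}
for any valid allocation, and under the G-optimal design by
\begin{equation}\label{eq:old-G}
\delta\le 2\eta\log(K)\exp\bigg(\frac{-B\dmin^2}{4\sigma^2 d\log(K)}\bigg).
\end{equation}

The simplest earlier proof that we know is the original one, which follows the scheme of \citet{karnin}. Hoeffding's inequality bounds the probability that one arm overtakes the best arm. Markov's inequality then bounds the probability that many arms do. Finally, the conditional failure probabilities of the stages are added.

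We observe that none of these intermediate probabilities is needed. The indicator of an error is at most a weighted sum of exponentials, and the definition of sub-Gaussian noise bounds the mean of each one. This proves a stronger form of \eqref{eq:old-general} with no lemma and no cited result (Section~\ref{sec:lin}). A short determinant argument then gives the G-optimal case, including integer allocations (Section~\ref{sec:Gopt}).

We depart from the original statement in one place. \emph{Bound \eqref{eq:old-G} is false as printed}, already for two arms. We prove it with $8$ in place of $4$ and show that no smaller constant works. The companion theorem for \emph{generalized linear models} (GLMs) needs a larger correction, which we give in Section~\ref{sec:GLM}. The proof of the main theorem uses neither that section nor the appendices.

\section{Problem Formulation}
\label{sec:setting}

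The arms are $\A=\{1,\dots,K\}$, where $K\ge2$. Arm $i$ has a known feature vector $x_i\in\R^d$ and an unknown mean $\mu_i$, and arm $1$ is the unique best arm. The gaps are $\Delta_i=\mu_1-\mu_i$, and $\dmin=\min_{i>1}\Delta_i$. A pull of arm $i$ returns $\mu_i+\epsilon$. The noise $\epsilon$ is drawn afresh and is $\sigma^2$-sub-Gaussian, meaning that
\begin{equation}\label{eq:subG}
\E\, e^{\lambda\epsilon}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\R .
\end{equation}
After at most $B$ pulls the learner outputs an arm $\zeta$. Its error probability is $\delta=\Pr(\zeta\ne1)$. We write $\|x\|_V^2=x\T Vx$.

\section{Generalized Successive Elimination}
\label{sec:GSE}

\GSE{} has an elimination rate $\eta\le K$, typically $\eta=2$, and $\log$ denotes the logarithm to base $\eta$.\footnote{Any $\eta>1$ for which one arm is left at the end is allowed, and every integer $\eta\ge2$ has this property. A rate $\eta>K$ gives the same algorithm as $\eta=K$. The prefactor in Theorem~\ref{thm:lin} is then $K\le2\eta\log_\eta K$, so this case is covered too.} It runs $s=\lceil\log K\rceil$ stages of $n=\lfloor B/s\rfloor$ pulls each, starting from the active set $\A_1=\A$. Stage $t$ has four steps.

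\smallskip\noindent\textbf{Projection:} Write the active features in an orthonormal basis of their span, whose dimension is $d_t\le d$. All vectors in stage $t$ are understood to be projected onto this span. This leaves their inner products with active features unchanged.

\smallskip\noindent\textbf{Exploration:} Choose an \emph{allocation}, that is, $n$ active features $X_{1,t},\dots,X_{n,t}$ with repetitions allowed. Then observe their rewards $Y_{j,t}$, whose noises are $\epsilon_{j,t}$. The allocation is \emph{valid} if $V_t=\sum_jX_{j,t}X_{j,t}\T$ is invertible.

\smallskip\noindent\textbf{Estimation:} From these $n$ rewards, compute an estimate $\muh_{i,t}$ of each active mean.

\smallskip\noindent\textbf{Elimination:} Let $\A_{t+1}$ consist of the $\lceil|\A_t|/\eta\rceil$ active arms with the largest estimates, with ties broken arbitrarily.

\smallskip The output $\zeta$ is the only arm in $\A_{s+1}$. Let $\F_t$ be the history up to and including the choice of the allocation in stage $t$. Given $\F_t$, the set $\A_t$ and the features $X_{j,t}$ are fixed, while the noises $\epsilon_{j,t}$ are independent and satisfy \eqref{eq:subG}.

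\section{Linear Model}
\label{sec:lin}

Here $\mu_i=x_i\T\theta_*$ for an unknown $\theta_*$, and the estimates come from least squares:
\begin{equation}\label{eq:ols}
\muh_{i,t}=x_i\T\thh_t,\qquad
\thh_t=V_t^{-1}\sum_jX_{j,t}Y_{j,t}=\theta_*+V_t^{-1}\sum_jX_{j,t}\epsilon_{j,t}.
\end{equation}

\subsection{Analysis}

\begin{theorem}\label{thm:lin}
Run \GSE{} in the linear model with any valid allocations. Let $v$ be a constant such that $\|x_i-x_1\|^2_{V_t^{-1}}\le v$ whenever $1,i\in\A_t$. Then
\begin{equation}\label{eq:general}
\delta\le\eta s\exp\bigg(\frac{-\dmin^2}{2\sigma^2v}\bigg).
\end{equation}
If every stage follows the G-optimal design (Section~\ref{sec:Gopt}), then
\begin{equation}\label{eq:G}
\delta\le\eta s\exp\bigg(\frac{-n\dmin^2}{8\sigma^2d}\bigg).
\end{equation}
For G-optimal integer allocations and $n\ge d$, \eqref{eq:G} holds with $n-d+1$ in place of $n$.
\end{theorem}

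Since $s\le2\log K$, bound \eqref{eq:general} implies \eqref{eq:old-general} and doubles its exponent. The maximum in \eqref{eq:old-general} can depend on the run, whereas $\delta$ is a number, so we read it as a maximum over runs as well. Remark~\ref{rem:random} treats the random maximum itself.

\citet{azizi} ignore rounding, so that $s=\log K$ and $n=B/\log K$. Then \eqref{eq:G} is \eqref{eq:old-G} with half the prefactor and with $8$ in place of $4$. The change of constant is unavoidable. Take two arms with $d=1$, $x_1=1$, $x_2=-1$, and $\theta_*=1$. Let the noise be standard Gaussian, $\eta=2$, and $B=16$. Every allocation is G-optimal and gives $\thh_1\sim\mathcal N(1,1/16)$. So
\[
\delta=\Pr(\thh_1<0)>3\cdot10^{-5},
\]
while \eqref{eq:old-G} asserts that $\delta\le4e^{-16}<5\cdot10^{-7}$. Appendix~\ref{app:lin} extends this example to every dimension.

\begin{proposition}\label{prop:sharp}
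Let $\eta=2$, $d\ge1$, and $K=2^s\ge2d$. There is a linear instance on which \GSE{} with the G-optimal design satisfies
\[
\delta=\exp\bigg(-(1+o(1))\frac{n\dmin^2}{8\sigma^2d}\bigg)
\]
as $n\to\infty$ through multiples of $d!$.
\end{proposition}

The original proof obtains $4$ by bounding $\|x_i-x_1\|^2_{V_t^{-1}}$ by twice the largest $\|x_k\|^2_{V_t^{-1}}$, where the correct factor is four. The factor two is valid if $x_i\T V_t^{-1}x_1\ge0$ for all active arms, as in unstructured bandits. In that case \eqref{eq:general} with $v=2d/n$ gives \eqref{eq:old-G} as printed.

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $\lambda=\dmin/(\sigma^2v)$. On every run,
\begin{equation}\label{eq:key}
\boxed{\;\mathbf 1\{\zeta\ne1\}\le\sum_{t\le s:\,1\in\A_t}\frac{\eta}{|\A_t|}\sum_{i\in\A_t\setminus\{1\}}e^{\lambda(\muh_{i,t}-\muh_{1,t})}\;}
\end{equation}
because a stage that eliminates arm $1$ keeps at least $|\A_t|/\eta$ other arms, each with $\muh_{i,t}\ge\muh_{1,t}$.

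By \eqref{eq:ols}, $\muh_{i,t}-\muh_{1,t}=-\Delta_i+\sum_jw_j\epsilon_{j,t}$, where $w_j=(x_i-x_1)\T V_t^{-1}X_{j,t}$ and $\sum_jw_j^2=\|x_i-x_1\|^2_{V_t^{-1}}\le v$. So by \eqref{eq:subG}, each exponential in \eqref{eq:key} satisfies
\[
\E\big[e^{\lambda(\muh_{i,t}-\muh_{1,t})}\,\big|\,\F_t\big]\le e^{-\lambda\dmin+\lambda^2\sigma^2v/2}=e^{-\dmin^2/(2\sigma^2v)}.
\]
The weights of stage $t$ are determined by $\F_t$ and sum to at most $\eta$. Taking expectations in \eqref{eq:key} therefore gives \eqref{eq:general}.

By the triangle inequality and Lemma~\ref{lem:design} below, we may take $v=4d/n$ for G-optimal designs and $v=4d/(n-d+1)$ for G-optimal integer allocations.
\end{proof}

\begin{remark}\label{rem:random}
For stages with $1\in\A_t$, let $v_t=\max_{i\in\A_t}\|x_i-x_1\|^2_{V_t^{-1}}$, and let $M$ be the largest $v_t$ on the run. In the term of \eqref{eq:key} for stage $t$, use $\lambda=\dmin/(\sigma^2v_t)$ and multiply by $e^{\dmin^2/(2\sigma^2v_t)}$. As $v_t$ is determined by $\F_t$, the same proof gives
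\[
\E\big[\mathbf 1\{\zeta\ne1\}\,e^{\dmin^2/(2\sigma^2M)}\big]\le\eta s .
\]
This form needs no deterministic bound on $M$.
\end{remark}

\section{Generalized Linear Model}
\label{sec:GLM}

In a GLM, $\mu_i=h(x_i\T\theta_*)$ for a known, differentiable, strictly increasing function $h$. The estimates are $\muh_{i,t}=h(x_i\T\thh_t)$, where $\thh_t$ solves the likelihood equation
\begin{equation}\label{eq:score}
\sum_j\big(Y_{j,t}-h(X_{j,t}\T\thh_t)\big)X_{j,t}=0 .
\end{equation}
Following \citet{azizi}, we assume that $h'(x_i\T\theta)\ge\cmin>0$ for all active arms $i$ and all $\theta$ on the segment from $\theta_*$ to $\thh_t$. As in their proof, gaps are now measured before applying $h$, so $\Delta_i=(x_1-x_i)\T\theta_*$.

\subsection{Analysis}

Theorem~2 of \citet{azizi} states that
\begin{equation}\label{eq:old-GLM}
\delta\le2\eta\log(K)\exp\bigg(\frac{-\cmin^2\dmin^2}{8\sigma^2g}\bigg),
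\end{equation}
with $g=\max_{i,t}\|x_i\|^2_{V_t^{-1}}$ in general and $g=d\log(K)/B$ under the G-optimal design. For linear $h$ this follows from Theorem~\ref{thm:lin}. For nonlinear $h$, their proof applies Hoeffding's inequality with weights that depend on the noise through $\thh_t$, and the conclusion can fail.

\begin{proposition}\label{prop:GLM}
There are GLM instances with $K=2d\to\infty$, all from one exponential family with $1\le h'\le2$ and $\sigma^2=2$, with the following property. For $\eta\in\{2,K\}$ and $B=(K-2)s$, \GSE{} with G-optimal allocations has $\delta\to1$, while the G-optimal form of \eqref{eq:old-GLM} asserts that $\delta\le e^{-\Omega(d)}$. For $\eta=K$, the general form asserts the same.
\end{proposition}

Thus a dimension-dependent prefactor that repairs \eqref{eq:old-GLM} must be exponential in $d$. With such a prefactor, the stated exponent can be approached arbitrarily closely.

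\begin{theorem}\label{thm:GLM}
Run \GSE{} in a GLM with any valid allocations, and let $v$ be as in Theorem~\ref{thm:lin}. For every $\gamma\in(0,1)$,
\[
\delta\le s\,(1-\gamma)^{-d/2}\exp\bigg(\frac{-\gamma\,\cmin^2\dmin^2}{2\sigma^2v}\bigg).
\]
\end{theorem}

The choice $v=4g$ gives $\gamma$ times the exponent in \eqref{eq:old-GLM}. Both results are proved in Appendix~\ref{app:GLM}.

\section{G-Optimal Allocation}
\label{sec:Gopt}

A \emph{G-optimal integer allocation} minimizes $g_t=\max_{i\in\A_t}\|x_i\|^2_{V_t^{-1}}$ over valid allocations of $n$ pulls. A \emph{G-optimal design} minimizes $g_t$ when fractional pulls are allowed, so that $V_t=n\sum_{i\in\A_t}\pi_ix_ix_i\T$ for a probability vector $\pi$. Both bounds below are known (Section~\ref{sec:related}). We include one argument that proves both.

\begin{lemma}\label{lem:design}
For $n\ge d$, a G-optimal integer allocation has $g_t\le d/(n-d+1)$. A G-optimal design has $g_t\le d/n$.
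\end{lemma}

\begin{proof}
Choose active features $X_1,\dots,X_n$ that maximize the determinant of $V=\sum_{j\le n}X_jX_j\T$. The maximum is positive because $n\ge d_t$. Append any active feature $X_{n+1}=x$, and set $W=V+xx\T$ and $\ell_j=\|X_j\|^2_{W^{-1}}$. Deleting $X_j$ from the list leaves the determinant $(1-\ell_j)\det W$, so by maximality $\ell_{n+1}$ is the smallest $\ell_j$. The $\ell_j$ sum to $\operatorname{tr}(W^{-1}W)\le d$, and hence $\ell_{n+1}\le d/(n+1)$. Therefore
\[
1+\|x\|^2_{V^{-1}}=\frac{\det W}{\det V}=\frac1{1-\ell_{n+1}}\le1+\frac d{n-d+1}.
\]
For designs, apply this with $N$ pulls and rescale them by $n/N$. The optimal value is then at most $\frac Nn\cdot\frac d{N-d+1}$, which tends to $d/n$ as $N\to\infty$.
\end{proof}

Theorem~\ref{thm:lin} does not depend on how an allocation is computed. If a numerical method, such as Frank--Wolfe followed by rounding, guarantees $g_t\le(1+\varepsilon)d/n$, then \eqref{eq:G} holds with its exponent divided by $1+\varepsilon$.

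\section{Related Work}
\label{sec:related}

\emph{Sequential Halving} \citep{karnin} is the origin of the counting fact behind \eqref{eq:key}: the best arm is lost only if a fixed fraction of the active arms overtake it. Its analysis has a pairwise lemma, a per-stage lemma, and a union bound. Later analyses of linear \citep{yang} and Bayesian \citep{atsidakou} variants keep this structure. These works prove bounds that use more gaps than $\dmin$, or a prior, and we do not claim to recover them.

\GSE{} \citep{azizi} is the closest work. Its appendix already reaches the exponent of \eqref{eq:general} as an intermediate step, with twice our prefactor, and our weights $w_j$ are the standard least-squares weights used there. Bounding an indicator by an exponential is the classical idea of \citet{chernoff}. Our contribution is to apply it once, to the error of the whole run. This removes both lemmas, the random count of overtaking arms, and the chain of conditional elimination events. The original proof is itself elementary, so the gain is in structure and length.

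\emph{Optimal design.} The value $d_t/n$ for designs is due to \citet{kiefer}. The integer bound in Lemma~\ref{lem:design}, and the idea of proving it by appending one vector and deleting another, come from work on maximum-volume submatrices; see Theorem~4.2 of \citet{mikhalev} and the earlier work credited there. \citet{madan} analyze the corresponding exchange algorithm.

\emph{GLM estimation.} Our proof of Theorem~\ref{thm:GLM} combines a standard norm inequality \citep{filippi,li} with Gaussian averaging, as used by \citet{hsu}. The dimension-free confidence widths of \citet{li} and \citet{jun} require a burn-in that grows with $d$. \citet{mason} argue informally that the bias of the maximum likelihood estimate makes such a cost necessary. Proposition~\ref{prop:GLM} exploits this bias through a paired construction in the style of \citet{neyman}. We have not seen the failure of \eqref{eq:old-G} or \eqref{eq:old-GLM} recorded before.

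\section{Conclusions}

The error bound of \GSE{} in linear models is the expectation of inequality \eqref{eq:key}. This short proof loses nothing in the worst-case exponent, since its G-optimal constant is attained in every dimension. In GLMs, a lower bound on $h'$ alone does not give the same guarantee, and a prefactor exponential in $d$ restores it up to an arbitrarily small loss in the exponent.

\appendix

\section{Linear Model Proofs}
\label{app:lin}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The arms are the basis vectors $e_1,\dots,e_d$ and $K-d$ copies of $-e_1$. Let $\theta_*=(1,-1,\dots,-1)$ and let the noise be standard Gaussian. Then $x_1=e_1$ is optimal, $\dmin=2$, and $\sigma=1$.

The matrix $V_t$ is diagonal, and its entries count the pulls along each active axis. A G-optimal design therefore splits the pulls equally among these axes, which is possible in integers when $d!$ divides $n$. So the first coordinate of $\thh_1$ has law $\mathcal N(1,d/n)$. If it is negative, then $K-d\ge K/2$ arms have larger estimates than arm $1$, which is eliminated. With $\Phi$ the standard normal distribution function,
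\[
\Phi\big(-\sqrt{n/d}\big)\le\delta\le2s\,e^{-n/(2d)},
\]
where the upper bound is \eqref{eq:G}. Both sides are $\exp(-(1+o(1))\,n/(2d))$, as claimed.
\end{proof}

\section{GLM Proofs}
\label{app:GLM}

\begin{proof}[Proof of Proposition~\ref{prop:GLM}]
\textbf{Rewards.} For $u\in\R$, let $P_u$ be the law of $G+R$, where $G\sim\mathcal N(u,1)$ and $R\in\{-1,1\}$ is independent of $G$ with mean $\tanh(1+u)$. The density of $P_u$ with respect to $P_0$ is proportional to $e^{uy}$. So this is a natural exponential family with mean function
\[
h(u)=u+\tanh(1+u),\qquad1\le h'\le2 .
\]
After centering, both $G$ and $R$ are $1$-sub-Gaussian. Hence we may take $\sigma^2=2$ and $\cmin=1$. An arm with feature $x$ has reward law $P_{x\T\theta_*}$.

\smallskip\noindent\textbf{Arms.} Let $K=2m+2\ge4$ be a power of two, let $d=m+1$, and let $e_0,\dots,e_m$ be the standard basis. The arms are
\[
x_1=-\sqrt m\,e_0,\qquad x_2=e_0,\qquad e_0\pm e_k\quad(k=1,\dots,m).
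\]
Set $\theta_*=-ae_0$, where $a>0$ is chosen below and does not depend on $m$. Arm $1$ is optimal and $\dmin=a(\sqrt m+1)$. Since $h'\ge1$, measuring gaps after $h$ would only increase them.

Each stage has $n=2m$ pulls. In stage $1$, pull each arm $e_0\pm e_k$ once and call the rewards $Y_k^\pm$. Then $V_1=\operatorname{diag}(2m,2,\dots,2)$ and $g_1=\frac1{2m}+\frac12=d/n\le1$. This allocation is G-optimal, because under any design $\pi$ the $\pi$-average of $\|x_i\|^2_{V_1^{-1}}$ equals $d/n$. So the G-optimal form of \eqref{eq:old-GLM} asserts that $\delta\le2Ke^{-a^2m/16}$. When $\eta=K$ there is only one stage, and the two forms coincide.

\smallskip\noindent\textbf{Bias.} Write $\theta=(\alpha,\beta_1,\dots,\beta_m)$. The log-likelihood $L$ of stage $1$ is strongly concave, and its gradient is the left side of \eqref{eq:score}. Let $b=(b_1,\dots,b_m)$ maximize $L(0,\cdot)$. Then $b_k$ is the unique solution of
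\[
h(b_k)-h(-b_k)=Y_k^+-Y_k^-,
\]
and it is almost surely nonzero. The gradient of $L$ at $(0,b)$ is $(D,0,\dots,0)$, where
\[
D=\sum_{k=1}^m\big(Y_k^++Y_k^--\phi(b_k)\big),\qquad
\phi(z)=h(z)+h(-z)=\frac{2\sinh2}{\cosh2+\cosh2z}.
\]
The summands are i.i.d., their law does not depend on $m$, and their mean is $2h(-a)-\E\,\phi(b_1)$. At $a=0$ this mean is positive, since $\phi(z)<\phi(0)=2h(0)$ for $z\ne0$. It is continuous in $a$, since $\phi$ is bounded and $u\mapsto P_u$ is continuous in total variation. Fix $a>0$ for which it is still positive. By the law of large numbers, $\Pr(D>0)\to1$ as $m\to\infty$.

\smallskip\noindent\textbf{Elimination.} Suppose that $D>0$, and write $\thh_1=(\hat\alpha,\hat\beta)$. The point $(0,b)$ does not maximize $L$, so concavity gives
\[
0<L(\thh_1)-L(0,b)\le D\hat\alpha .
\]
Hence $\hat\alpha>0$ and $x_1\T\thh_1<0$. On the other hand, $x\T\thh_1>0$ for $x=x_2$ and for at least one arm of each pair $e_0\pm e_k$. So at least $m+1=K/2$ arms have larger estimates than arm $1$, and it is eliminated in stage $1$. Thus $\delta\to1$.
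\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GLM}]
Condition on $\F_t$, suppose that $1\in\A_t$, and drop the index $t$. Let $u=\thh-\theta_*$ and $S=\sum_jX_j\epsilon_j$. By \eqref{eq:score}, the mean value theorem, and the Cauchy--Schwarz inequality,
\[
\cmin\|u\|_V^2\le\sum_j\big(h(X_j\T\thh)-h(X_j\T\theta_*)\big)X_j\T u=u\T S\le\|u\|_V\|S\|_{V^{-1}} .
\]
If arm $1$ is eliminated, some active arm $i\ne1$ has $x_i\T\thh\ge x_1\T\thh$. Then
\[
\dmin\le(x_i-x_1)\T u\le\sqrt v\,\|u\|_V\le\sqrt v\,\|S\|_{V^{-1}}/\cmin .
\]
So $Z=V^{-1/2}S/\sigma$ satisfies $\|Z\|^2\ge q$, where $q=\cmin^2\dmin^2/(\sigma^2v)$.

By \eqref{eq:subG}, $\E\,e^{w\T Z}\le e^{\|w\|^2/2}$ for every $w\in\R^{d_t}$. Averaging both sides over $w\sim\mathcal N(0,\gamma I)$ gives $\E\,e^{\gamma\|Z\|^2/2}\le(1-\gamma)^{-d_t/2}$. The stage therefore eliminates arm $1$ with conditional probability at most $(1-\gamma)^{-d/2}e^{-\gamma q/2}$. Summing over the $s$ stages completes the proof.
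\end{proof}

\end{document}
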